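\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Mod}{Mod}
\DeclareMathOperator{\Bel}{Bel}
\DeclareMathOperator{\Scp}{Scp}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\pre}{pre}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fam}{\mathcal{O}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}}

\title{On the Exact Memory Cost of Iterated Belief Revision\\ with Limited Scope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
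Limiting the worlds on which a revision operator works has been proposed as a way to make epistemic states cheaper to represent. We determine how much can be saved. Over a finite propositional signature, we fix a set $F$ of consistent inputs. We count the epistemic states that an operator reaches by these inputs, from an initial state of its choice, when it must always accept them and obey the Darwiche--Pearl postulates within its scope. Let $\ell\ge 2$ be the least number of worlds among which every input has a model. We prove that the minimum number of states is exactly $\ell!$ for AGM, credibility-limited and inherence-limited revision, and exactly $2(\ell-1)!$ for dynamic-limited revision. The optimal memory is therefore a function of the hitting set inconsistency measure of $F$. The lower bounds rest on a new counting theorem for families of linear orders. For AGM revision, dropping the second postulate lowers the minimum to $\ell$. Finally, we consider randomised credibility-limited operators that may reject inputs and violate the postulates with bounded probability, on input sequences fixed in advance. We determine their optimal memory up to a constant factor whenever Knight's consistency degree of $F$ is at most $1/16$.
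\end{abstract}

\section{Introduction}

The theory of \citet{AGM85} describes a single revision of a belief set. To describe repeated revision, \citet{DP97} replaced belief sets by epistemic states, each of which orders the possible worlds by plausibility, and gave four postulates on how this order may change. Such states are large: with $n$ atoms there are $2^n$ worlds to be ordered.

Credibility-limited revision \citep{HFCF01,BFKP12} orders only some of the worlds and rejects inputs that have no model among them. \citet{SKB21} took this further. Their \emph{dynamic-limited} operators order an arbitrary set of worlds, which may change from state to state. Their \emph{inherence-limited} operators order one fixed set. One of their two stated aims was to lower the cost of representing states. This raises the question of how low the cost can be. Limiting the worlds is only one of many conceivable ways to save memory. An operator could also exchange worlds as it goes, or keep all worlds and move through a small family of highly structured orders.

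In this paper, we answer the question exactly. An agent that rejects everything needs no memory, so the cost has to be measured against the inputs that the agent is required to accept.

\begin{example}\label{ex:lamp}
A staircase lamp has two switches, described by the atoms $a$ and $b$. It is lit when exactly one of them is up. An agent receives an unending stream of reports, each about one switch or about the lamp. The possible reports are $a$, $b$, $a\oplus b$ and their negations. The agent must believe each report on arrival and must revise according to the AGM and Darwiche--Pearl postulates. There are $75$ total preorders on the four worlds. How many of them does the agent need?
\end{example}

Let $F$ be the set of possible inputs, and let its \emph{level} $\ell$ be the least size of a set of worlds in which every input has a model. An agent can fix such a set and keep a linear order on it. This is an inherence-limited operator with $\ell!$ states. Our main result is that no AGM or credibility-limited operator obeying the postulates can do with fewer states, whatever $F$ is. In Example~\ref{ex:lamp} the level is $3$, so the answer is $6$.

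If $F$ contains $\ell$ pairwise inconsistent inputs, the lower bound is elementary, because the second Darwiche--Pearl postulate makes the agent remember the order in which they arrived. In general, the level can be arbitrarily large although no three inputs are pairwise inconsistent. In that case the first two postulates can be satisfied with far fewer than $\ell!$ states, and a different argument is needed. Ours uses Dilworth's theorem to split the states of any operator into $\ell$ disjoint groups, each of which solves a problem of the next lower level.

Earlier work on the size of epistemic states concerns particular representations. \citet{Lib23} compares the succinctness of four of them, and \citet{Lib24} studies when a revision can be deleted from a history. \citet{SKP22} investigate which spaces of epistemic states can represent Darwiche--Pearl operators. \citet{ST24} characterise the spaces on which an AGM operator exists, and name iteration postulates as future work. Our bounds hold for every representation of states and every set of inputs. The level is a known quantity. It is the level of incoherence of \citet{SJ80}, and $\ell-1$ is the hitting set inconsistency measure of \citet{Thimm16}. To our knowledge, it has not been connected with iterated revision before.

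We work with a finite signature, consistent inputs and consistent belief sets. The initial state may be chosen together with the operator, and the postulates are required within the operator's scope. In this setting, the contributions are:\footnote{All proofs are given in the supplementary material at the end of the paper.}
\begin{itemize}
\item The exact minimum number of states for every input set of level $\ell\geq2$. It is $\ell!$ for AGM, credibility-limited and inherence-limited revision, and $2(\ell-1)!$ for dynamic-limited revision (Theorem~\ref{thm:main}).
\item The role of the individual postulates for credibility-limited revision. Without the second postulate the minimum is $\ell$. With the first two it is at least $2^{\ell-1}$, and this is attained for parity constraints (Theorem~\ref{thm:postulates}).
\item The optimal memory of randomised credibility-limited agents that, on every fixed input sequence, accept each input with probability at least $3/4$ and violate the postulates at each step with probability at most $\delta$. It is $\Theta(\log(1/\eta)/(\eta+\delta))$ bits, where $\eta\le1/16$ is the consistency degree of $F$ in the sense of \citet{Knight02} (Theorem~\ref{thm:random}).
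\end{itemize}

Section~\ref{sec:background} recalls the operators and postulates. Section~\ref{sec:cost} defines the cost and gives the upper bound. The counting theorem is presented in Section~\ref{sec:open} and applied to revision in Section~\ref{sec:main}. Section~\ref{sec:postulates} separates the postulates, Section~\ref{sec:random} treats randomised agents, and Section~\ref{sec:summary} concludes.

\section{Formal Background}\label{sec:background}

\runin{Propositional Logic and Preorders.}
We fix atoms $a_1,\dots,a_n$ and write $\Omega$ for the set of worlds. The models of a formula $\alpha$ form the set $\Mod(\alpha)$, and $\varphi_{\omega_1,\dots,\omega_k}$ is a formula whose models are exactly $\omega_1,\dots,\omega_k$. An \emph{input} is a consistent formula. If $\preceq$ is a total preorder on $S\subseteq\Omega$, then $\min(X,\preceq)$ is the set of $\preceq$-minimal elements of $X\cap S$. A fixed linear order $\ll$ on $\Omega$ is used to break ties.

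A \emph{list} is a non-empty sequence of pairwise distinct worlds. Its first entry is its \emph{head}. For an entry $w$ of a list $L$, we write $\pre_L(w)$ for the set of entries before $w$. Logarithms are to base $2$.

\runin{Epistemic States.}
Each epistemic state $\Psi$ has a consistent, deductively closed belief set $\Bel(\Psi)$ with models $\Mod(\Psi)$. The notation $\Psi\models\alpha$ means $\alpha\in\Bel(\Psi)$. A belief change operator $\star$ maps a state $\Psi$ and an input $\alpha$ to a state $\Psi\star\alpha$. Following \citet{SKP22}, we regard the set of states as part of the operator and assume nothing about their internal structure.

\runin{Limited Revision in Epistemic States.}
We take the semantic descriptions of the four classes of operators as their definitions.

\begin{definition}[\citealp{SKB21}]
An operator $\star$ is \emph{dynamic-limited} if each state $\Psi$ can be assigned a non-empty set $\Sc_\Psi\subseteq\Omega$ and a total preorder $\preceq_\Psi$ on $\Sc_\Psi$ such that
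\begin{equation}\tag{LR}\label{eq:LR}
\Mod(\Psi\star\alpha)=
\begin{cases}
\min(\Mod(\alpha),\preceq_\Psi)&\text{if }\Mod(\alpha)\cap\Sc_\Psi\neq\emptyset,\\
\Mod(\Psi)&\text{otherwise,}
\end{cases}
\end{equation}
and the assignment is \emph{faithful}: whenever $\Mod(\Psi)\cap\Sc_\Psi$ is non-empty, it equals $\min(\Sc_\Psi,\preceq_\Psi)$.
\end{definition}

We always consider an operator together with such an assignment. A state is \emph{regular} if $\Mod(\Psi)\subseteq\Sc_\Psi$. In that case $\Mod(\Psi)=\min(\Sc_\Psi,\preceq_\Psi)$. A dynamic-limited operator is
\begin{itemize}
\item \emph{credibility-limited} if all its states are regular,
\item \emph{inherence-limited} if $\Sc_\Psi$ does not depend on $\Psi$,
\item an \emph{AGM} operator if $\Sc_\Psi=\Omega$ for all $\Psi$.
\end{itemize}

\runin{Scope and Iteration Principles.}
A state $\Psi$ \emph{accepts} $\alpha$ if $\Psi\star\alpha\models\alpha$. The accepted inputs form the \emph{scope} $\Scp(\Psi)$. By \eqref{eq:LR},
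\begin{equation}\label{eq:scope}
\alpha\in\Scp(\Psi)\quad\text{iff}\quad \Mod(\alpha)\cap\Sc_\Psi\neq\emptyset\ \text{ or }\ \Psi\models\alpha .
\end{equation}
We use the postulates of Darwiche and Pearl relativised to the scope, as in \citet{BFKP12}. They range over all states $\Psi$ and all $\alpha,\beta\in\Scp(\Psi)$:
\begin{description}
\item[\normalfont(CLDP1)] If $\beta\models\alpha$, then $\Bel(\Psi\star\alpha\star\beta)=\Bel(\Psi\star\beta)$.
\item[\normalfont(CLDP2)] If $\beta\models\neg\alpha$, then $\Bel(\Psi\star\alpha\star\beta)=\Bel(\Psi\star\beta)$.
\item[\normalfont(CLDP3)] If $\Psi\star\beta\models\alpha$, then $\Psi\star\alpha\star\beta\models\alpha$.
\item[\normalfont(CLDP4)] If $\Psi\star\beta\not\models\neg\alpha$, then $\Psi\star\alpha\star\beta\not\models\neg\alpha$.
\end{description}
An AGM operator accepts every input, so for AGM operators these are the original postulates.

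\section{Input Sets and Their Cost}\label{sec:cost}

Throughout, $F$ is a non-empty set of inputs.

\begin{definition}
Let $\Reach_F(\Psi_0)$ be the set of all states $\Psi_0\star\alpha_1\star\dots\star\alpha_t$ with $t\ge0$ and $\alpha_1,\dots,\alpha_t\in F$. The \emph{cost} of the pair $(\star,\Psi_0)$ is $|\Reach_F(\Psi_0)|$. The pair \emph{serves} $F$ if $F\subseteq\Scp(\Psi)$ for all $\Psi\in\Reach_F(\Psi_0)$.
\end{definition}

The logarithm of the cost, rounded up, is the number of bits needed to store the current state. The fixed description of the operator is not counted. Only inputs from $F$ move the agent to a new state. As usual, however, each state determines the agent's conditional beliefs, that is, $\Bel(\Psi\star\beta)$ for \emph{every} input $\beta$, and the postulates constrain these. The cost measures the memory needed for these conditional beliefs. Reproducing only the belief sets along sequences from $F$ can take less.

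\begin{definition}
A set $H\subseteq\Omega$ \emph{covers} $F$ if every $\alpha\in F$ has a model in $H$. The \emph{level} $\ell(F)$ is the least size of a set that covers $F$.
\end{definition}

Equivalently, $\ell(F)$ is the least number of consistent subsets into which $F$ can be divided. We will use the definition in the following form: for every set $W$ of fewer than $\ell(F)$ worlds, some input in $F$ has no model in $W$.

\begin{example}\label{ex:levels}
The following sets of inputs show the range of the level.
\begin{enumerate}[(a)]
\item The set of all inputs has level $2^n$.
\item The non-empty clauses have level $2$. They are covered by any world together with the world that reverses all its truth values.
\item The \emph{parity constraints} are the formulas $\bigoplus_{j\in J}a_j$ with $J\ne\emptyset$ and their negations. Their model sets are the affine hyperplanes of $\mathbb F_2^n$. The complement of a hyperplane is a hyperplane, so $H$ covers them iff $H$ lies in no hyperplane. Hence the level is $n+1$, although no three parity constraints are pairwise inconsistent. Example~\ref{ex:lamp} is the case $n=2$.
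\item For $n\ge2$, consider the inputs that mention at most two atoms. A set covers them iff it realises all four truth assignments on every pair of atoms. By a theorem of \citet{Katona73} and \citet{KS73}, the least size of such a set is the least $m$ with $\binom{m-1}{\lceil m/2\rceil}\ge n$. For $n=10^6$ the level is $24$.
\item Let $P$ be a probability distribution on $\Omega$ and $0<\theta\le1$. The level of $\{\alpha\mid P(\alpha)\ge\theta\}$ is the least size of a set $H$ with $P(H)>1-\theta$.
\end{enumerate}
\end{example}

The upper bound comes from natural revision \citep{Boutilier96}, carried out on linear orders over a limited set of worlds.

\begin{definition}
Let $\emptyset\neq H\subseteq\Omega$. The states of the operator $\star_H$ are the lists that enumerate $H$. The only model of a state is its head. The list $L\star_H\alpha$ is obtained from $L$ by moving the first model of $\alpha$ to the front. If $L$ contains no model of $\alpha$, it is left unchanged.
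\end{definition}

\begin{proposition}\label{prop:upper}
The operator $\star_H$ is inherence-limited and credibility-limited, and it satisfies (CLDP1)--(CLDP4). If $H$ covers $F$, then $\star_H$ serves $F$ at cost at most $|H|!$ from any initial state. The same holds for the AGM operator $\star_\Omega$, started in a list that begins with the worlds of $H$.
\end{proposition}

\section{Open Families of Lists}\label{sec:open}

Suppose that an agent serves $F$, and pick fewer than $\ell(F)$ worlds. Some input excludes all of them. After this input, none of them is most plausible, and the postulates forbid any of them to have overtaken another world. The next definition keeps only this property.

\begin{definition}
Let $k\ge1$. A non-empty set $\Fam$ of lists is \emph{$k$-open} if, for every $L\in\Fam$ and every set $W$ of fewer than $k$ entries of $L$, there is $L'\in\Fam$ such that
\begin{description}
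\item[\normalfont(O1)] every $w\in W$ occurs in $L'$, with $\pre_L(w)\subseteq\pre_{L'}(w)$, and
\item[\normalfont(O2)] the head of $L'$ is not in $W$.
\end{description}
\end{definition}

The lists in $\Fam$ may have different sets of entries. The worlds outside $W$ may be rearranged in any way that respects (O1).

\begin{theorem}\label{thm:open}
Every $k$-open family contains at least $k!$ lists.
\end{theorem}

The bound is attained by the family of all enumerations of $k$ worlds. In that family, one can group the lists by their last entry and argue by induction. In a general family, few worlds may ever be last. We therefore group the lists by places at which a world cannot fall any further.

\begin{definition}
A \emph{cut} of $\Fam$ is a pair $(D,w)$ such that $D=\pre_L(w)$ for some $L\in\Fam$ with entry $w$. We say that $L$ \emph{passes through} this cut. The cut is \emph{maximal} if $\Fam$ has no cut $(D',w)$ with $D\subsetneq D'$. For $D\neq\emptyset$, the family $\Fam[D,w]$ is obtained by taking the lists that pass through $(D,w)$ and keeping their parts before $w$.
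\end{definition}

\begin{lemma}\label{lem:restrict}
Let $\Fam$ be $k$-open with $k\ge2$, and let $(D,w)$ be a maximal cut. Then $D\ne\emptyset$, and $\Fam[D,w]$ is $(k-1)$-open.
\end{lemma}

It remains to find $k$ maximal cuts such that no list passes through two of them. Say that a function $f\colon\Omega\to\mathbb N$ \emph{explains} the cut $(D,w)$ if $f(x)<f(w)$ for all $x\in D$.

\begin{lemma}\label{lem:explain}
If every cut of a $k$-open family is explained by one of the functions $f_1,\dots,f_m$, then $m\ge k$.
\end{lemma}

The maximal cuts carry a natural partial order, and each chain in it is explained by a single function. By Lemma~\ref{lem:explain}, fewer than $k$ chains cannot contain all maximal cuts. Dilworth's theorem then yields the required $k$ cuts. The passage between chains and rankings is borrowed from the theory of convex geometries, where maximal cuts correspond to copoints and their width is the convex dimension \citep{ES88}. We need no results from that theory.

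\section{Optimality Theorem}\label{sec:main}

To apply Theorem~\ref{thm:open}, we attach a list to each state of a dynamic-limited operator. Put
\[
U_\Psi=\{\omega\in\Omega\mid \Mod(\Psi\star\varphi_\omega)=\{\omega\}\}.
\]
Call $\Psi$ \emph{detached} if $\Mod(\Psi)=\{z\}$ for a world $z\notin\Sc_\Psi$. By \eqref{eq:LR}, we have $U_\Psi=\Sc_\Psi\cup\{z\}$ if $\Psi$ is detached, and $U_\Psi=\Sc_\Psi$ otherwise. Let $\sqsubseteq_\Psi$ be the preorder $\preceq_\Psi$, extended in the detached case by placing $z$ strictly last. Again by \eqref{eq:LR},
\begin{equation}\label{eq:revealed}
\Mod(\Psi\star\beta)=\min(\Mod(\beta),\sqsubseteq_\Psi)\qquad\text{whenever }\Mod(\beta)\cap U_\Psi\ne\emptyset .
\end{equation}
In particular, every such $\beta$ lies in $\Scp(\Psi)$. The list $L(\Psi)$ enumerates $U_\Psi$ in the order $\sqsubseteq_\Psi$, with ties broken by $\ll$. It is determined by the conditional beliefs of $\Psi$.

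\begin{lemma}\label{lem:step}
Let $\star$ be a dynamic-limited operator satisfying (CLDP2)--(CLDP4). Let $\alpha\in\Scp(\Psi)$ and $\Psi'=\Psi\star\alpha$.
\begin{enumerate}[(a)]
\item If $y\in U_\Psi$ and $y\not\models\alpha$, then $y\in U_{\Psi'}$ and $\pre_{L(\Psi)}(y)\subseteq\pre_{L(\Psi')}(y)$.
\item If $\star$ also satisfies (CLDP1), then $U_\Psi\subseteq U_{\Psi'}$, and $\sqsubseteq_\Psi$ and $\sqsubseteq_{\Psi'}$ agree on $U_\Psi\cap\Mod(\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:regular}
Let $\star$ be a dynamic-limited operator satisfying (CLDP2)--(CLDP4). If $(\star,\Psi_0)$ serves $F$ and all states in $\Reach_F(\Psi_0)$ are regular, then the cost is at least $\ell(F)!$.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $F$ have level $\ell\ge2$. Consider the pairs $(\star,\Psi_0)$ that serve $F$ and whose operator satisfies (CLDP1)--(CLDP4).
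\begin{enumerate}[(a)]
\item In each of the classes of AGM, credibility-limited and inherence-limited operators, the least cost is exactly $\ell!$. This remains true if (CLDP1) is dropped.
\item In the class of dynamic-limited operators, the least cost is exactly $2(\ell-1)!$.
\end{enumerate}
\end{theorem}

The optimal operators return a single world for every accepted input. For such operators, (CLDP3) coincides with the relativised form of the independence postulate (P) of \citet{BM06} and \citet{JT07}. Adding that postulate therefore changes neither value.

For the sets in Example~\ref{ex:levels}, an AGM agent needs $2$ states for clauses, $(n+1)!$ for parity constraints and $(2^n)!$ for all inputs. With a million atoms and reports that mention at most two of them, it needs $24!$ states, which is $80$ bits.

Part (b) shows that the full freedom of dynamic-limited revision saves only $\log(\ell/2)$ out of about $\ell\log\ell$ bits. By Proposition~\ref{prop:regular}, even this saving requires states that are not regular. The next example shows how it arises.

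\begin{example}
In Example~\ref{ex:lamp}, the worlds $x=ab$, $y=a\overline b$ and $z=\overline ab$ cover the reports. We use two regular states, with the orders $xyz$ and $yxz$. Each has a detached twin with $\Mod(\Psi)=\{z\}$, $\Sc_\Psi=\{x,y\}$ and the same order on $x$ and $y$. On the report $\neg a$, the agent passes to the detached twin. It then believes $\neg a$ without having promoted $z$. Four states suffice in this way. The new belief is fragile, since a revision by $\top$ removes it.
\end{example}

\runin{Inherent Beliefs.}
\citet{SKB21} call a belief inherent if revising by it yields exactly its consequences in every state. For $\star_H$, the formulas $\varphi_\omega$ with $\omega\in H$ are inherent. They introduce agents with a fixed stock of inherent beliefs as a modelling proposal. The next result shows that a memory bound leads to the same restriction on the accepted inputs.

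\begin{corollary}\label{cor:inherent}
Let $\star$ be a dynamic-limited operator satisfying (CLDP1)--(CLDP4). Suppose that $|\Reach_F(\Psi)|<(k+1)!$, where $k\geq1$. Then the inputs in $F$ that have a model in $\Sc_\Psi$ are covered by at most $k+1$ worlds. If $\star$ is credibility-limited, then $F\cap\Scp(\Psi)$ is covered by at most $k$ worlds.
\end{corollary}

Here $\star$ need not serve $F$. In the credibility-limited case, an operator $\star_H$ with $|H|\le k$ accepts every input from $F$ that $\Psi$ accepts.

\runin{Delayed Acceptance.}
Improvement operators \citep{KP08} accept an input only after it has been repeated often enough. They need not satisfy \eqref{eq:LR}. Theorem~\ref{thm:open} still applies, and shows that the delay saves no states.

\begin{corollary}\label{cor:improve}
Let $\circ$ be a belief change operator whose states carry total preorders $\le_\Psi$ on $\Omega$ with $\Mod(\Psi)=\min(\Omega,\le_\Psi)$. Assume the following for all $\Psi\in\Reach_F(\Psi_0)$ and $\alpha\in F$:
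\begin{enumerate}[(i)]
\item If $y\not\models\alpha$, then $x\le_\Psi y$ implies $x\le_{\Psi\circ\alpha}y$, and $x<_\Psi y$ implies $x<_{\Psi\circ\alpha}y$.
\item $\Psi\circ\alpha\circ\dots\circ\alpha\models\alpha$ for some number of repetitions.
\end{enumerate}
Then the states in $\Reach_F(\Psi_0)$ carry at least $\ell(F)!$ different preorders.
\end{corollary}

Condition (i) is the usual semantic form of the last three Darwiche--Pearl postulates.

\section{Iteration Principles and Memory}\label{sec:postulates}

We now examine which postulates are responsible for the factorial.

\begin{theorem}\label{thm:postulates}
Let $F$ have level $\ell$.
\begin{enumerate}[(a)]
\item Among credibility-limited operators satisfying (CLDP1), (CLDP3) and (CLDP4), the least cost of serving $F$ is $\ell$. It is attained by an AGM operator.
\item Every credibility-limited operator that satisfies (CLDP2) and serves $F$ has cost at least $2^{\ell-1}$.
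\item If $F$ is the set of parity constraints, then an AGM operator satisfying (CLDP1) and (CLDP2) serves $F$ at cost $2^{\ell-1}$.
\end{enumerate}
\end{theorem}

For the parity constraints on $n$ atoms, we thus know three exact values:
\begin{center}
\begin{tabular}{lc}
\toprule
Postulates required of an AGM operator & Least number of states\\
\midrule
(CLDP1), (CLDP3), (CLDP4) & $n+1$\\
(CLDP1), (CLDP2) & $2^n$\\
(CLDP1)--(CLDP4) & $(n+1)!$\\
\bottomrule
\end{tabular}
\end{center}
The third and fourth postulates cost nothing in the absence of the second. In its presence, they raise the cost here from exponential to factorial. In particular, Theorem~\ref{thm:main} cannot be derived from the first two postulates alone.

\section{Randomised and Fallible Agents}\label{sec:random}

So far, the agent was not allowed to fail. We now let it choose its operator at random, reject some inputs and occasionally violate the postulates. The relevant quantity is the consistency degree of \citet{Knight02},
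\[
\eta(F)=\max_P\ \min_{\alpha\in F}P(\alpha),
\]
where $P$ ranges over the probability distributions on $\Omega$. The uniform distribution on a smallest cover shows that $1/\eta(F)\le\ell(F)$.

A step from $\Psi$ to $\Psi\star\alpha$ is \emph{lawful} if the conditions in (CLDP1)--(CLDP4) hold for this $\Psi$, this $\alpha$ and all $\beta\in\Scp(\Psi)$. We apply this notion whether or not $\alpha$ is accepted. A rejection that leaves the state unchanged is lawful.

\begin{definition}
A \emph{randomised agent} is a finitely supported probability distribution on pairs $(\star,\Psi_0)$ with $\star$ credibility-limited. Its \emph{memory} is the logarithm of the largest cost in its support. It is \emph{$\delta$-reliable} for $F$ if, for every fixed non-empty sequence of inputs from $F$, the last input is accepted with probability at least $3/4$ and the last step is lawful with probability at least $1-\delta$.
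\end{definition}

As before, the description of the chosen operator is not counted.

\begin{theorem}\label{thm:random}
Let $\eta=\eta(F)\le1/16$ and $0\le\delta\le1$. The least memory $m$ of a randomised agent that is $\delta$-reliable for $F$ satisfies
\[
\frac1{16}\cdot\frac{\log(1/\eta)}{\eta+\delta}\ \le\ m\ \le\ 12\cdot\frac{\log(1/\eta)}{\eta+\delta}.
\]
The upper bound is achieved with inherence-limited operators.
\end{theorem}

The agent for the upper bound samples about $2/\eta$ worlds and applies $\star_H$ to them. If $\delta>\eta$, it also resets its list about once in every $1/\delta$ steps. Thus violations of the postulates save more than a constant factor only when their rate is much larger than $\eta$.

Randomisation can save a great deal. Two uniformly sampled worlds contain a model of any given parity constraint with probability $3/4$. Two states then suffice, compared with $(n+1)!$ for certain acceptance.

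\section{Summary and Future Work}\label{sec:summary}

We determined how many epistemic states are needed to accept a given set of inputs under the Darwiche--Pearl postulates. For an input set of level $\ell\ge2$, the number is $\ell!$ for AGM, credibility-limited and inherence-limited revision, and $2(\ell-1)!$ for dynamic-limited revision. Keeping a linear order on a fixed smallest cover is therefore optimal in the first three classes, and within a factor $\ell/2$ of optimal in the fourth. For randomised credibility-limited agents, Knight's consistency degree takes over the role of the level. Both inconsistency measures thereby describe the memory that a body of conflicting information demands of an agent who revises by it.

Three questions remain open. First, we have not shown that the optimum is essentially unique: must every AGM operator of cost $\ell!$ behave on $F$ like some $\star_H$? Second, we let the designer choose the initial state. Our lower bounds apply to every initial state, but a prescribed prior order may force a higher cost. Third, one may restrict the conditional beliefs that a state has to support to a second set of formulas, and ask for the cost as a function of both sets.

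\begin{thebibliography}{99}\small

\bibitem[Alchourr\'on et~al.(1985)]{AGM85}
Alchourr\'on, C.~E.; G\"ardenfors, P.; and Makinson, D. 1985. On the logic of theory change: Partial meet contraction and revision functions. \emph{J. Symb. Log.} 50(2):510--530.

\bibitem[Booth et~al.(2012)]{BFKP12}
Booth, R.; Ferm\'e, E.; Konieczny, S.; and Pino P\'erez, R. 2012. Credibility-limited revision operators in propositional logic. In \emph{Proc. KR 2012}.

\bibitem[Booth and Meyer(2006)]{BM06}
Booth, R., and Meyer, T. 2006. Admissible and restrained revision. \emph{J. Artif. Intell. Res.} 26:127--151.

\bibitem[Boutilier(1996)]{Boutilier96}
Boutilier, C. 1996. Iterated revision and minimal change of conditional beliefs. \emph{J. Philos. Log.} 25(3):263--305.

\bibitem[Cover and Thomas(2006)]{CT06}
Cover, T.~M., and Thomas, J.~A. 2006. \emph{Elements of Information Theory}. Wiley, 2nd edition.

\bibitem[Darwiche and Pearl(1997)]{DP97}
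Darwiche, A., and Pearl, J. 1997. On the logic of iterated belief revision. \emph{Artif. Intell.} 89:1--29.

\bibitem[Dilworth(1950)]{Dilworth50}
Dilworth, R.~P. 1950. A decomposition theorem for partially ordered sets. \emph{Ann. of Math.} 51:161--166.

\bibitem[Edelman and Saks(1988)]{ES88}
Edelman, P.~H., and Saks, M.~E. 1988. Combinatorial representation and convex dimension of convex geometries. \emph{Order} 5:23--32.

\bibitem[Hansson et~al.(2001)]{HFCF01}
Hansson, S.~O.; Ferm\'e, E.; Cantwell, J.; and Falappa, M.~A. 2001. Credibility limited revision. \emph{J. Symb. Log.} 66(4):1581--1596.

\bibitem[Jin and Thielscher(2007)]{JT07}
Jin, Y., and Thielscher, M. 2007. Iterated belief revision, revised. \emph{Artif. Intell.} 171(1):1--18.

\bibitem[Katona(1973)]{Katona73}
Katona, G. O.~H. 1973. Two applications (for search theory and truth functions) of Sperner type theorems. \emph{Period. Math. Hungar.} 3:19--26.

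\bibitem[Kleitman and Spencer(1973)]{KS73}
Kleitman, D.~J., and Spencer, J. 1973. Families of $k$-independent sets. \emph{Discrete Math.} 6:255--262.

\bibitem[Knight(2002)]{Knight02}
Knight, K. 2002. Measuring inconsistency. \emph{J. Philos. Log.} 31:77--98.

\bibitem[Konieczny and Pino P\'erez(2008)]{KP08}
Konieczny, S., and Pino P\'erez, R. 2008. Improvement operators. In \emph{Proc. KR 2008}.

\bibitem[Liberatore(2023)]{Lib23}
Liberatore, P. 2023. Representing states in iterated belief revision. arXiv:2305.09200.

\bibitem[Liberatore(2024)]{Lib24}
Liberatore, P. 2024. Can we forget how we learned? Doxastic redundancy in iterated belief revision. arXiv:2402.15445.

\bibitem[Sauerwald et~al.(2021)]{SKB21}
Sauerwald, K.; Kern-Isberner, G.; and Beierle, C. 2021. On limited non-prioritised belief revision operators with dynamic scope. arXiv:2108.07769.

\bibitem[Sauerwald and Thimm(2024)]{ST24}
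Sauerwald, K., and Thimm, M. 2024. The realizability of revision and contraction operators in epistemic spaces. arXiv:2407.20918.

\bibitem[Schotch and Jennings(1980)]{SJ80}
Schotch, P.~K., and Jennings, R.~E. 1980. Inference and necessity. \emph{J. Philos. Log.} 9:327--340.

\bibitem[Schwind et~al.(2022)]{SKP22}
Schwind, N.; Konieczny, S.; and Pino P\'erez, R. 2022. On the representation of Darwiche and Pearl's epistemic states for iterated belief revision. In \emph{Proc. KR 2022}, 320--330.

\bibitem[Thimm(2016)]{Thimm16}
Thimm, M. 2016. Stream-based inconsistency measurement. \emph{Int. J. Approx. Reason.} 68:68--87.

\end{thebibliography}

\appendix
\section*{Supplementary Material: Proofs}

All our constructions are verified with the following lemma. It is the easy direction of the representation theorem of \citet{DP97}, stated for lists.

\begin{lemma}\label{lem:verify}
Let $\Psi'=\Psi\star\alpha$, and let $L,L'$ be lists with the same entries. Suppose that, for every $\beta\in\Scp(\Psi)$, the only model of $\Psi\star\beta$ is the first model of $\beta$ in $L$, and the only model of $\Psi'\star\beta$ is the first model of $\beta$ in $L'$. Then the following conditions hold for $\Psi$, $\alpha$ and all $\beta\in\Scp(\Psi)$:
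\begin{enumerate}[(a)]
\item (CLDP1), if $L$ and $L'$ order the models of $\alpha$ alike;
\item (CLDP2), if $L$ and $L'$ order the non-models of $\alpha$ alike;
\item (CLDP3) and (CLDP4), if every model of $\alpha$ that precedes a non-model in $L$ also precedes it in $L'$.
\end{enumerate}
In particular, all four hold if $L'=L$, or if $L'$ is obtained by moving the first model of $\alpha$ to the front.
\end{lemma}

\begin{proof}
Let $x$ and $x'$ be the first models of $\beta$ in $L$ and in $L'$. In (a) with $\beta\models\alpha$, and in (b) with $\beta\models\neg\alpha$, the two lists order the models of $\beta$ alike, so $x=x'$. In (c), both postulates say that $x\models\alpha$ implies $x'\models\alpha$. If this failed, the model $x$ would precede the non-model $x'$ in $L$ but not in $L'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Assign to a list $L$ the set $\Sc_L=H$ and the linear order given by $L$. This assignment is faithful and satisfies \eqref{eq:LR}. All states are regular, and $\Sc_L$ is constant. By \eqref{eq:scope}, the scope always consists of the inputs with a model in $H$. The postulates follow from Lemma~\ref{lem:verify}, and there are $|H|!$ states.

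Now let $\star_\Omega$ start in a list that begins with the worlds of a cover $H$. The first model of any $\alpha\in F$ lies in this initial segment. Hence inputs from $F$ only permute that segment.
\end{proof}

\subsection*{Open Families of Lists}

Since $\Omega$ is finite, for every cut $(D_0,w)$ there is a maximal cut $(D,w)$ with $D_0\subseteq D$. A function that explains $(D,w)$ also explains $(D_0,w)$.

\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
Let $L$ pass through $(D,w)$, and let $W\subseteq D$ have fewer than $k-1$ elements. Apply $k$-openness to $L$ and $W\cup\{w\}$, and let $L'$ be the resulting list. By (O1) we have $D\subseteq\pre_{L'}(w)$, and maximality gives $D=\pre_{L'}(w)$. So $L'$ passes through $(D,w)$. By (O2), $w$ is not the head of $L'$. As $W=\emptyset$ is allowed, this proves $D\neq\emptyset$.

Let $M$ and $M'$ be the parts of $L$ and $L'$ before $w$. Both belong to $\Fam[D,w]$ and enumerate $D$. For $x\in W$ we have
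\[
\pre_M(x)=\pre_L(x)\subseteq\pre_{L'}(x)=\pre_{M'}(x).
\]
The head of $M'$ is the head of $L'$, so it is not in $W$. Every member of $\Fam[D,w]$ arises as such an $M$. Hence $\Fam[D,w]$ is $(k-1)$-open.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explain}]
We use induction on $k$. Let $\Fam$ be the family. It has at least one cut, so $m\ge1$. This settles $k=1$.

Let $k\ge2$. By discarding functions, we may assume that none of them is superfluous. Then some cut is explained by $f_m$ and by no other $f_i$. Call such cuts \emph{exclusive}. Choose an exclusive cut $(D_0,w)$ for which $f_m(w)$ is as small as possible, and a maximal cut $(D,w)$ with $D_0\subseteq D$. Some function explains $(D,w)$. It also explains $(D_0,w)$, so it is $f_m$. Therefore
\[
f_m(x)<f_m(w)\qquad\text{for all }x\in D.
\]
Every cut $(E,x)$ of $\Fam[D,w]$ is a cut of $\Fam$ with $x\in D$. By the choice of $w$, it is not exclusive. So it is explained by one of $f_1,\dots,f_{m-1}$. By Lemma~\ref{lem:restrict}, the family $\Fam[D,w]$ is $(k-1)$-open. The induction hypothesis gives $m-1\ge k-1$.
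\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
We use induction on $k$. The case $k=1$ holds because the family is non-empty. Let $\Fam$ be $k$-open with $k\ge2$. On the maximal cuts, define
\[
(D,w)\lhd(D',w')\quad\text{iff}\quad D\cup\{w\}\subseteq D'.
\]
This relation is transitive. It is irreflexive because $w\notin D$.

We claim that it has an antichain of size $k$. Suppose not. The theorem of \citet{Dilworth50} states that a finite partial order without an antichain of size $k$ can be partitioned into fewer than $k$ chains. Let $C_1,\dots,C_m$, with $m<k$, be such a partition. Two distinct maximal cuts with the same second component are incomparable. So the following functions are well defined:
\[
f_i(w)=\begin{cases}|D|+1&\text{if }(D,w)\in C_i,\\0&\text{if no cut in $C_i$ has second component $w$.}\end{cases}
\]
Let $(D,w)\in C_i$ and $x\in D$. If $f_i(x)=0$, then $f_i(x)<f_i(w)$. Otherwise $C_i$ contains a cut $(E,x)$, which is different from $(D,w)$. Since $x\in D\setminus E$, we cannot have $(D,w)\lhd(E,x)$. Hence $(E,x)\lhd(D,w)$, so $|E|<|D|$, and again $f_i(x)<f_i(w)$. Thus $f_i$ explains every cut in $C_i$. It follows that $f_1,\dots,f_m$ explain all maximal cuts, and therefore all cuts. This contradicts Lemma~\ref{lem:explain} and proves the claim.

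Take an antichain of $k$ maximal cuts. Any two distinct cuts through which the same list passes are related by $\lhd$. So each list passes through at most one cut of the antichain. By Lemma~\ref{lem:restrict} and the induction hypothesis, at least $|\Fam[D,w]|\ge(k-1)!$ lists pass through each of its cuts $(D,w)$. Hence $|\Fam|\ge k\cdot(k-1)!=k!$.
\end{proof}

\subsection*{Optimality Theorem}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\emph{Statement (a).} We have $\varphi_y\in\Scp(\Psi)$ and $\varphi_y\models\neg\alpha$. By (CLDP2), $\Mod(\Psi'\star\varphi_y)=\{y\}$, so $y\in U_{\Psi'}$.

Let $x\in\pre_{L(\Psi)}(y)$ and $\beta=\varphi_{x,y}$. Equation~\eqref{eq:revealed} applies to $\beta$ in both $\Psi$ and $\Psi'$. In particular, $\beta\in\Scp(\Psi)$ and $\Mod(\Psi'\star\beta)\subseteq\{x,y\}$. Since $x\sqsubseteq_\Psi y$, we have $x\in\Mod(\Psi\star\beta)$. Then $x\in\Mod(\Psi'\star\beta)$, by (CLDP2) if $x\not\models\alpha$ and by (CLDP4) if $x\models\alpha$. Hence $x\in U_{\Psi'}$ and $x\sqsubseteq_{\Psi'}y$.

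If $x$ and $y$ are tied in $\sqsubseteq_\Psi$, then $x\ll y$, so $x$ precedes $y$ in $L(\Psi')$. Otherwise $\Mod(\Psi\star\beta)=\{x\}$. Then $y\notin\Mod(\Psi'\star\beta)$, by (CLDP2) if $x\not\models\alpha$ and by (CLDP3) if $x\models\alpha$. Again $x$ precedes $y$ in $L(\Psi')$.

\emph{Statement (b).} For $x,y\in U_\Psi\cap\Mod(\alpha)$, apply (CLDP1) to $\varphi_x$, $\varphi_y$ and $\varphi_{x,y}$. This shows that $x,y\in U_{\Psi'}$ and, by \eqref{eq:revealed}, that both preorders compare them alike. The remaining worlds of $U_\Psi$ lie in $U_{\Psi'}$ by (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
We show that $\{L(\Psi)\mid\Psi\in\Reach_F(\Psi_0)\}$ is $\ell(F)$-open. Let $W$ be a set of fewer than $\ell(F)$ entries of $L(\Psi)$. Choose $\alpha\in F$ without a model in $W$, and put $\Psi'=\Psi\star\alpha$. The input $\alpha$ is accepted, so Lemma~\ref{lem:step}(a) gives (O1) for $L(\Psi')$. As $\Psi'$ is regular, the head of $L(\Psi')$ lies in $\Mod(\Psi')\subseteq\Mod(\alpha)$. This gives (O2). Now apply Theorem~\ref{thm:open}.
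\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with an observation used in both parts. Let $\Psi$ be a reachable state of a pair that serves $F$. Since $\ell\ge2$, no single world covers $F$, so some $\alpha\in F$ satisfies $\Psi\not\models\alpha$. By \eqref{eq:scope}, this $\alpha$ has a model in $\Sc_\Psi$. Therefore
\begin{equation}\label{eq:enter}
\Mod(\Psi\star\alpha)\subseteq\Sc_\Psi\quad\text{for some }\alpha\in F.
\end{equation}

\emph{Statement (a).} The upper bounds follow from Proposition~\ref{prop:upper}. All states of AGM and credibility-limited operators are regular, so Proposition~\ref{prop:regular} gives the lower bound for these classes. For an inherence-limited operator, $\Sc_\Psi$ is constant. By \eqref{eq:enter}, some reachable state is regular, and by \eqref{eq:LR} so are all states reachable from it. Apply Proposition~\ref{prop:regular} with this state as the initial state. None of these lower bounds uses (CLDP1).

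\smallskip
\emph{Statement (b), upper bound.} Let $H$ be a cover of size $\ell$, and fix $z\in H$. For each list $M$ enumerating $H\setminus\{z\}$, let $Mz$ be $M$ followed by $z$. We introduce two states:
\begin{itemize}
\item The state $M^r$ has the head of $M$ as its only model. It orders $H$ according to $Mz$.
\item The state $M^d$ has $z$ as its only model. It orders $H\setminus\{z\}$ according to $M$.
\end{itemize}
This assignment is faithful. From either state, an input $\alpha$ acts as follows. If $\alpha$ has a model in $M$, move the first such model to the front to obtain $N$, and pass to $N^r$. If $\Mod(\alpha)\cap H=\{z\}$, pass to $M^d$. If $\alpha$ has no model in $H$, keep the state.

In each case \eqref{eq:LR} holds. The scope of every state consists of the inputs with a model in $H$, so $F$ is served. For such an input $\beta$, both $M^r$ and $M^d$ return the first model of $\beta$ in $Mz$. Each step leaves this list unchanged or moves the first model of $\alpha$ to the front. Lemma~\ref{lem:verify} gives the four postulates. There are $2(\ell-1)!$ states.

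\smallskip
\emph{Statement (b), lower bound.} Choose a reachable state $\Psi$ for which $U=U_\Psi$ is maximal under inclusion. By Lemma~\ref{lem:step}(b), all states reachable from it have the same set $U$. By \eqref{eq:enter}, one of them, say $\Psi_1$, has $\Mod(\Psi_1)\subseteq U$. By \eqref{eq:LR}, this inclusion holds for every state in $R=\Reach_F(\Psi_1)$. Hence each state in $R$ is either regular or detached. By \eqref{eq:scope}, the set $U$ covers $F$, so $|U|\ge2$.

Let $z$ be the last entry of $L(\Psi)$ for some $\Psi\in R$. Let $\Fam_z$ be the set of lists that end in $z$ and belong to regular states in $R$. We show that
\begin{equation}\label{eq:Oz}
|\Fam_z|\ge(\ell-1)!.
\end{equation}
Take any $\Psi\in R$ whose list ends in $z$, and any set $W\subseteq U$ with $|W|<\ell-1$. Choose $\alpha\in F$ without a model in $W\cup\{z\}$, and put $\Psi'=\Psi\star\alpha$. By Lemma~\ref{lem:step}(a), the list $L(\Psi')$ ends in $z$ and satisfies (O1) for $W$. If $\Psi'$ were detached, its only model would be $z$, contrary to $\Psi'\models\alpha$. So $\Psi'$ is regular. The head of $L(\Psi')$ is then a model of $\alpha$, which gives (O2). Thus $\Fam_z$ is non-empty and $(\ell-1)$-open, and Theorem~\ref{thm:open} yields \eqref{eq:Oz}.

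If two different worlds occur as last entries, then \eqref{eq:Oz} gives $2(\ell-1)!$ states. So assume that the lists of all states in $R$ end in the same world $z$. If no state $\Psi\star\alpha$ with $\Psi\in R$ and $\alpha\in F$ is detached, apply Proposition~\ref{prop:regular} to any such state. This gives $\ell!\ge2(\ell-1)!$ states.

In the remaining case, $\Psi\star\gamma$ is detached for some $\Psi\in R$ and $\gamma\in F$. Its only model is $z$. By \eqref{eq:revealed}, $z$ is strictly below every other model of $\gamma$ in $\sqsubseteq_\Psi$. By Lemma~\ref{lem:step}(b), the same holds in $\sqsubseteq_{\Psi\star\gamma}$, where $z$ is last. Hence $\Mod(\gamma)\cap U=\{z\}$.

Now let $\Phi\in R$ be any regular state. By \eqref{eq:revealed}, $\Mod(\Phi\star\gamma)=\{z\}$. The world $z$ is the last entry of $L(\Phi\star\gamma)$, and it is not the head because $|U|\geq2$. So $\Phi\star\gamma$ is detached. By Lemma~\ref{lem:step}(a), the order on $U\setminus\{z\}$ is unchanged, so $L(\Phi\star\gamma)=L(\Phi)$. Every list in $\Fam_z$ therefore belongs both to a regular state and to a detached state. By \eqref{eq:Oz}, we obtain $|R|\ge2(\ell-1)!$.
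\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inherent}]
Let $G$ be the set of inputs in $F$ that have a model in $\Sc_\Psi$. If $\star$ is credibility-limited, then $G=F\cap\Scp(\Psi)$ by \eqref{eq:scope}. We may assume that $G$ is non-empty and $\ell(G)\ge2$. By \eqref{eq:revealed}, a state $\Phi$ with $\Sc_\Psi\subseteq U_\Phi$ accepts every input in $G$. By Lemma~\ref{lem:step}(b), these inputs preserve the inclusion. Hence $(\star,\Psi)$ serves $G$ at a cost below $(k+1)!$. Theorem~\ref{thm:main} gives $2(\ell(G)-1)!<(k+1)!$, so $\ell(G)\le k+1$. In the credibility-limited case it gives $\ell(G)!<(k+1)!$, so $\ell(G)\le k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:improve}]
Turn the preorder of each reachable state into a list by breaking ties with $\ll$. Given such a state and a set $W$ of fewer than $\ell(F)$ worlds, choose $\alpha\in F$ without a model in $W$. Repeat $\alpha$ until it is believed, as (ii) allows. By (i), the set of predecessors of each $w\in W$ can only grow at each step. The final head is a model of $\alpha$. So the lists form an $\ell(F)$-open family, and Theorem~\ref{thm:open} applies.
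\end{proof}

\subsection*{Iteration Principles and Memory}

\begin{proof}[Proof of Theorem~\ref{thm:postulates}]
\emph{Statement (a).} Choose one model of each reachable state. Since $\Psi_0\star\alpha\models\alpha$ for all $\alpha\in F$, these worlds cover $F$. So the cost is at least $\ell$.

For the upper bound we use a linear revision operator in the sense of \citet{ST24}. Fix a list $L_0$ of all worlds that begins with a cover $H$ of size $\ell$. Let $L_\omega$ be $L_0$ with $\omega$ moved to the front. The states are the lists $L_\omega$, each with its head as only model. Put $L_\omega\star\alpha=L_{\omega'}$, where $\omega'$ is the first model of $\alpha$ in $L_\omega$. This is an AGM operator.

If $\omega\models\alpha$, nothing changes. Otherwise $\omega'$ is the first model of $\alpha$ in $L_0$, and both lists order the models of $\alpha$ as $L_0$ does. If a model $x$ precedes a non-model $y$ in $L_\omega$, then $x,y\neq\omega$. So $x$ precedes $y$ in $L_0$, and also in $L_{\omega'}$ because $y\ne\omega'$. Lemma~\ref{lem:verify} gives (CLDP1), (CLDP3) and (CLDP4). Starting with a head in $H$, inputs from $F$ lead only to heads in $H$.

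\smallskip
\emph{Statement (b).} We prove the following claim by downward induction on $|W|$. Let $\Psi$ be reachable, and let $W\subseteq\Omega$ contain a model of $\Psi$ and satisfy $|W|\le\ell$. Then at least $2^{\ell-|W|}$ states are reachable from $\Psi$ by inputs from $F$ that have no model in $W$. The case $|W|=1$ gives the statement.

The claim is trivial for $|W|=\ell$. If $|W|<\ell$, choose $\alpha\in F$ without a model in $W$, and put $\Psi'=\Psi\star\alpha$. Choose $w\in W\cap\Mod(\Psi)$ and $w'\in\Mod(\Psi')$. Then $w'\notin W$ and $w\notin\Mod(\Psi')$. Put $W'=W\cup\{w'\}$ and $\beta=\varphi_{w,w'}$. Both states are regular, so both accept $\beta$, and
\[
w\in\Mod(\Psi\star\beta),\qquad \Mod(\Psi'\star\beta)=\{w'\}.
\]
By (CLDP2), an input from $F$ without a model in $W'$ does not change the belief set obtained by revising with $\beta$. In particular, it keeps $\beta$ in the scope. So the states reachable by such inputs from $\Psi$ are different from those reachable from $\Psi'$. By the induction hypothesis, each of the two sets has at least $2^{\ell-|W|-1}$ elements. This proves the claim.

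\smallskip
\emph{Statement (c).} For a world $v$, let $K_v$ be the list of all worlds in which $x$ precedes $y$ iff $x$ agrees with $v$ on the first atom on which $x$ and $y$ differ. Its head is $v$. We modify $\star_\Omega$ in one case. Suppose that the state is $K_v$, that $\alpha$ is equivalent to a parity constraint with index set $J$, and that $v\not\models\alpha$. Let $i=\max J$, let $v'$ be $v$ with the value of $a_i$ reversed, and pass to $K_{v'}$.

The lists $K_v$ and $K_{v'}$ disagree only on pairs of worlds whose first difference is at $a_i$. In such a pair, exactly one world satisfies $\alpha$. So the lists order the models of $\alpha$ alike, and also the non-models. Since $v'\models\alpha$ and $v'$ is the head of $K_{v'}$, it is the first model of $\alpha$ in $K_v$. The modified operator is therefore an AGM operator, and it satisfies (CLDP1) and (CLDP2) by Lemma~\ref{lem:verify}.

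Starting from some $K_v$, parity constraints lead only to lists of this form. There are $2^n=2^{\ell-1}$ of them, and (b) shows that all are reached.
\end{proof}

\subsection*{Randomised and Fallible Agents}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
\emph{Upper bound.} Let $P$ satisfy $P(\alpha)\ge\eta$ for all $\alpha\in F$. Draw $k=\lceil2/\eta\rceil$ worlds independently from $P$, and let $H$ be the set of worlds drawn. A fixed $\alpha\in F$ has no model in $H$ with probability at most $(1-\eta)^k\le e^{-2}<1/4$. Note that $k\le3/\eta$ and $\log k\le2\log(1/\eta)$.

If $\delta\le\eta$, use $\star_H$. All its steps are lawful by Lemma~\ref{lem:verify}. The memory is at most
\[
k\log k\le\frac{6\log(1/\eta)}{\eta}\le\frac{12\log(1/\eta)}{\eta+\delta}.
\]

If $\delta>\eta$, let $t=\lceil1/\delta\rceil$, so that $t\le k$ and $t+1\le3/\delta$. Start $\star_H$ in a fixed list $L_0$. Add a counter modulo $t$ that has a uniformly random initial value and is increased at each step. Whenever it becomes $0$, replace the list just computed by the list obtained from $L_0$ by moving the newly computed head to the front. This reset does not affect \eqref{eq:LR}, and the operator remains inherence-limited and credibility-limited. Steps without a reset are lawful by Lemma~\ref{lem:verify}. A given step is a reset with probability $1/t\le\delta$.

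Every reachable list arises from $L_0$ by at most $t$ moves to the front. Moving the head changes nothing, so it also arises by exactly $t$ moves. Hence there are at most $t\,k^t$ reachable states. The memory is at most
\[
(t+1)\log k\le\frac{6\log(1/\eta)}{\delta}\le\frac{12\log(1/\eta)}{\eta+\delta}.
\]

\smallskip
\emph{Lower bound.} We show that the current state reveals a model of each of many past inputs, and then add up the information by the usual chain-rule argument. The facts on mutual information that we use can be found in \citet{CT06}.

Up to equivalence, $F$ is finite. By the minimax theorem, there is a finitely supported distribution $\mu$ on $F$ such that
\begin{equation}\label{eq:mu}
\mu(\{\alpha\mid\omega\models\alpha\})\le\eta\qquad\text{for every }\omega\in\Omega.
\end{equation}
Let $Z=(\star,\Psi_0)$ be the random pair chosen by a $\delta$-reliable agent with finite memory $m$. Put $t=\lceil1/(4(\eta+\delta))\rceil$. Draw $\alpha_1,\dots,\alpha_t$ from $\mu$, independently of each other and of $Z$. Define
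\[
\Psi_i=\Psi_{i-1}\star\alpha_i,\qquad \beta_i=\neg\alpha_{i+1}\land\dots\land\neg\alpha_t,
\]
with $\beta_t=\top$. Let $\omega_i$ be the $\ll$-first model of $\Psi_i$. Let $g_i$ be the $\ll$-first model of $\Psi_t\star\beta_i$ if $\beta_i$ is consistent, and a fixed world otherwise.

Let $E_i$ be the event that $\alpha_i$ is accepted at step $i$, that $\omega_i\models\beta_i$, and that steps $i+1,\dots,t$ are lawful. The world $\omega_i$ is independent of the later inputs. By \eqref{eq:mu}, reliability and a union bound,
\[
\Pr(E_i)\ge\tfrac34-(t-i)(\eta+\delta)\ge\tfrac12 .
\]
Suppose that $E_i$ occurs. The state $\Psi_i$ is regular and shares the model $\omega_i$ with $\beta_i$. So $\beta_i\in\Scp(\Psi_i)$ and
\[
\Mod(\Psi_i\star\beta_i)=\Mod(\Psi_i)\cap\Mod(\beta_i)\subseteq\Mod(\alpha_i).
\]
For $j>i$ we have $\beta_i\models\neg\alpha_j$. Lawfulness gives, in turn for $j=i+1,\dots,t$, that $\Bel(\Psi_j\star\beta_i)=\Bel(\Psi_{j-1}\star\beta_i)$, which also keeps $\beta_i$ in the scope. Hence $g_i\models\alpha_i$.

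Thus the event $g_i\models\alpha_i$ has some probability $p\ge1/2$. Under the product of the marginal distributions of $g_i$ and $\alpha_i$, it has probability $q\le\eta$, by \eqref{eq:mu}. The data processing inequality for relative entropy gives
\[
I(\alpha_i;g_i)\ \ge\ p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ \ge\ \frac12\log\frac1\eta-1\ \ge\ \frac14\log\frac1\eta ,
\]
where the last step uses $\eta\le1/16$.

The world $g_i$ is a function of $Z$, $\Psi_t$ and $\alpha_{i+1},\dots,\alpha_t$. The input $\alpha_i$ is independent of $(Z,\alpha_{i+1},\dots,\alpha_t)$. Therefore
\[
I(\alpha_i;g_i)\le I(\alpha_i;\Psi_t\mid Z,\alpha_{i+1},\dots,\alpha_t).
\]
By the chain rule, the right-hand sides sum to $I(\alpha_1,\dots,\alpha_t;\Psi_t\mid Z)$. This is at most $m$, because for each value of $Z$ the state $\Psi_t$ takes at most $2^m$ values. Consequently,
\[
m\ \ge\ \frac t4\log\frac1\eta\ \ge\ \frac{\log(1/\eta)}{16(\eta+\delta)}.\qedhere
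\]
\end{proof}

\end{document}
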